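# The Sharp Sampling Threshold for Leveraged Matrix Completion with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact completion of an $n\times n$ matrix of rank $r$ when entries are sampled according to their leverage scores and each observation is replaced, with probability $q$, by an arbitrary value. Huang, Liu, Du and Tao state that $O(nr\log^2 n)$ samples suffice for small $q$. We determine the sharp worst-case sampling rate, including its constant, for every $q<1/2$. It suffices to observe entry $(i,j)$ with probability
$$(1+\varepsilon)\,\frac{\max\{\mu_i,\nu_j\}\,r}{n}\cdot\frac{\log(nr)}{(\sqrt{1-q}-\sqrt q)^2},$$
whenever these probabilities are small, and $1+\varepsilon$ cannot be replaced by $1-\varepsilon$. No joint incoherence or condition number bound is needed, and the rank may be as large as $o(n/\log n)$. The estimator attaining the threshold is combinatorial. We also show that the convex program of Huang et al. can fail under their hypotheses, and we prove guarantees for a weighted replacement.

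## I. Introduction

Matrix completion asks for a low-rank matrix given a few of its entries. In practice some of those entries are wrong, and some rows and columns carry much more information than others. We observe
$$X_{ij}=L_{ij}+S_{ij},\qquad (i,j)\in O,$$
where $L\in\mathbb R^{n\times n}$ has rank $r$, the set $O$ contains $(i,j)$ with probability $p_{ij}$, and $S$ is supported on a random fraction $q$ of $O$.

Let $\mu_i,\nu_j$ be the normalized leverage scores of $L$. The main theorem of Huang, Liu, Du and Tao [1] states that
$$\min_{M,S'}\ \|M\|_*+\lambda\|S'\|_1\quad\text{s.t.}\quad \mathcal P_O(M)+S'=\mathcal P_O(X)\tag{1}$$
recovers $L$ if $q$ is a small constant and
$$p_{ij}\ge\max\{c_p(\mu_i+\nu_j)r\log^2(n)/n,\ n^{-5}\}.\tag{2}$$
That statement needs an additional hypothesis (Proposition 1). Two questions therefore remain. *Do leverage scores alone determine a sampling rate that withstands corruption? If so, what is the smallest such rate?*

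Our contributions are the following.

- We prove exact recovery from at most $(2+\varepsilon)nr\log(nr)/(\sqrt{1-q}-\sqrt q)^2$ expected samples (Theorem 1). Compared with (2), this removes a logarithm, allows every $q<1/2$, and lets an adversary choose the corrupted values after seeing the sample.
- We prove that the constant in the sampling rate is optimal (Theorem 2). This also gives the sharp threshold for uniform sampling under standard incoherence (Corollary 1).
- We analyze a weighted convex program (Theorem 3). It needs $O(nr(r+\log n))$ samples drawn by leverage scores, or $O(nr\log n)$ samples drawn by a finer score.

Section II reviews earlier work and Section III fixes the model. Section IV states the results, Section V proves Theorem 1, and Section VI concludes. The remaining proofs are in the appendices.

## II. Related Work

**Notations:** $M[I,J]$ is the submatrix with rows $I$ and columns $J$, and a colon stands for all indices. We write $e=(i,j)$ for an entry and $a(A)=\sum_{i\in A}a_i$ for sums of weights. A row or column *basis* of $M$ is the index set of a maximal independent family of rows or columns. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. The letter $C$ denotes absolute constants that may change between occurrences. We put
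$$\rho=(\sqrt{1-q}-\sqrt q)^2=1-2\sqrt{q(1-q)}.$$

### A. Theory

For clean uniform samples, the theory begun by Candès and Recht [2] now matches the $\mu nr\log n$ lower bound of Candès and Tao [3] up to a constant. The last extra logarithm, present in [4], was removed by Hariri [5] and Yan et al. [6]. Chen et al. [7] introduced leveraged sampling with $O(nr\log^2n)$ entries. Hariri [8] obtained $O(nr\log n)$ with a product sampling rule.

Corrupted samples are treated in [9]–[11]. These results assume joint incoherence, $\|UV^\top\|_\infty^2\le\mu_1r/n^2$, where $U,V$ contain the singular vectors. For positive semidefinite matrices $\mu_1=\mu^2r$, so the sample bounds become quadratic in the rank. The exponent $\rho$ is known from the censored block model [13], [14], which concerns sign matrices of rank one.

| Ref. | Corruption | Sampling | Decoder | Samples |
|---|---|---|---|---|
| [5], [6] | none | uniform | convex | $O(\mu nr\log n)$ |
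| [7] | none | leveraged | convex | $O(nr\log^2n)$ |
| [8] | none | leveraged | convex | $O(nr\log n)$ |
| [11] | small $q$ | uniform | convex | $O(\max\{\mu,\mu_1\}nr\log^2n)$ |
| [1], as stated | small $q$ | leveraged | convex | $O(nr\log^2n)$ |
| Theorem 1 | $q<1/2$ | leveraged | combinatorial | at most $(2+\varepsilon)nr\log(nr)/\rho$ |
| Corollary 1 | $q<1/2$ | uniform | combinatorial | $(1+\varepsilon)\mu nr\log(nr)/\rho$, sharp |

Our proof follows the plan of Karger's sampling theorem for cuts [16]: count the alternatives of each weight, then take a union bound. Describing a low-rank matrix by sparse row and column bases is an idea of Golovnev, Regev and Weinstein [17]. Lemma 2 adapts the thinning argument of Clarkson and Shor [18]. The new work lies in making the count respect leverage scores with no loss in the exponent.

### B. Algorithm

Chen [12] used the planted clique problem to argue that efficient robust recovery needs some form of joint incoherence. Zhang, Zhou and Liang [15] studied weighted $\ell_1$ penalties under local incoherence, including the entries of $UV^\top$. Theorem 3 uses weights in this spirit, together with entrywise estimates like those of [7].

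## III. Preliminary

**Model 1.** Independently of the others, each entry $e$ is clean with probability $(1-q)p_e$, corrupted with probability $qp_e$, and unobserved otherwise. The clean and corrupted sets are $\Gamma$ and $\Omega$, and $O=\Gamma\cup\Omega$. On $\Gamma$ we have $X=L$. On $\Omega$ the values are arbitrary and may depend on $(L,\Gamma,\Omega)$.

This contains the model of [1], where the signs of the errors are fixed in advance.

**Definition 1.** If $M$ has rank $r$ and compact SVD $U\Sigma V^\top$, its leverage scores are $\mu_i=\frac nr\|U[i,:]\|^2$ and $\nu_j=\frac nr\|V[j,:]\|^2$. For $a,b\in[0,1]^n$, let $\mathcal C$ be the class of real $n\times n$ matrices of rank $r$ with
$$\mu_ir/n\le a_i,\qquad \nu_jr/n\le b_j\qquad\text{for all }i,j.$$
Put $R=\max\{\sum_ia_i,\sum_jb_j\}$ and $N=\max\{nr,R^2\}$.

The vectors $a,b$ are the score estimates used for sampling. Exact scores give $R=r$. Overestimates by a factor up to $\sqrt{n/r}$ still give $N=nr$, and always $N\le n^2$.

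Our estimator minimizes the number of disagreements with the data:
$$\min_{M\in\mathcal C}\ |\{e\in O: M_e\ne X_e\}|.\tag{3}$$

## IV. The Threshold for Leveraged Completion with Noise

### A. Main Results

**Theorem 1.** *Fix $q\in[0,1/2)$ and $\varepsilon\in(0,1)$. There are $c=c(\varepsilon)>0$ and $n_0=n_0(q,\varepsilon)$ with the following property. Let $n\ge n_0$, $r\ge1$, $\delta\in(0,1]$ and $L\in\mathcal C$, with all $a_i,b_j\le c/\log n$. Under Model 1, suppose that*
$$p_{ij}\ge(1+\varepsilon)\max\{a_i,b_j\}\,\frac{\log(N/\delta)}{\rho}\qquad\text{for all }i,j.\tag{4}$$
*Then, with probability at least $1-\delta n^{-\varepsilon/3}$, the matrix $L$ is the unique solution of (3) for every choice of the corrupted values.*

*Proof sketch:* Give entry $(i,j)$ the weight $\max\{a_i,b_j\}$. A fixed matrix that differs from $L$ on entries of total weight $h$ can match $L$ in (3) with probability at most $N^{-(1+\varepsilon)h}$. We cover such matrices by about $N^h$ algebraic varieties of small dimension and degree, and show that each variety behaves almost like a single matrix.

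**Remark 1.** With exact scores and $\delta=1$, the right sides of (4) sum to at most $2(1+\varepsilon)nr\log(nr)/\rho$. Taking $\delta=n^{-5}$ gives the confidence level of [1] with $O(nr\log n)$ samples. Since $p_{ij}\le1$, condition (2) forces $\mu_ir/n$ and $\nu_jr/n$ to be $O(1/\log^2n)$. Thus, for large $n$, Theorem 1 covers every matrix and sampling rule allowed by (2).

**Theorem 2.** *Fix $q\in[0,1/2)$ and $\varepsilon\in(0,1)$, and let $n\to\infty$. Let $B_1,\dots,B_r$ be disjoint sets of columns with $\min_k|B_k|/\log n\to\infty$. Suppose that $a_i>r/n$ for all $i$, and that*
$$b_j\ge\frac1{|B_k|},\qquad p_{ij}\le\frac{1-\varepsilon}{|B_k|}\cdot\frac{\log(nr)}\rho\qquad(i\in[n],\ j\in B_k).$$
*Then every estimator, even a randomized one, has success probability $o(1)$ for some $L\in\mathcal C$ and some corrupted values fixed in advance.*

**Corollary 1.** *Fix $q,\varepsilon$ as above. Let $1+\varepsilon\le\mu\le\sqrt{n/r}$ and $\mu r=o(n/\log n)$. Sample uniformly at rate $p$ from a rank-$r$ matrix with all $\mu_i,\nu_j\le\mu$, and put*
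$$p^*=\frac{\mu r\log(nr)}{n(\sqrt{1-q}-\sqrt q)^2}.$$
*The best worst-case probability of exact recovery tends to $1$ if $p\ge(1+\varepsilon)p^*$, and to $0$ if $p\le(1-\varepsilon)p^*$.*

*Proof.* Take $a_i=b_j=\mu r/n$, so that $N=nr$. Apply Theorem 1 with $\delta=1$. For the converse, apply Theorem 2 with $\varepsilon/2$ and blocks of size $\lceil n/(\mu r)\rceil$. ∎

### B. Convex Recovery in Practice

**Proposition 1.** *For every fixed $q\in(0,1/2)$ and $c_p>0$, there are rank-one instances satisfying (2) on which, with probability $1-o(1)$, program (1) fails for every $\lambda$.*

*Proof.* Let $m=\lceil n^{1/4}\rceil$ and let $L$ be the indicator of an $m\times m$ block. Take $p_{ij}=1$, and let $S$ be the indicator of $\Omega$. Condition (2) holds for large $n$ because $(\mu_i+\nu_j)r/n\le2/m$.

Suppose that $(L,S)$, which has value $m+\lambda|\Omega|$, is optimal. Comparison with $(0,X)$ gives $\lambda\ge1/m$. Comparison with $(X,0)$ gives $\lambda|\Omega|\le\|S\|_*\le\sqrt{n|\Omega|}$. Hence $|\Omega|\le nm^2$, an event of probability $o(1)$. ∎

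**Remark 2.** We do not claim that (3) can be solved efficiently. Theorem 1 applies to this example with all $a_i=b_j=1/m$. As in [12], an efficient estimator of the same generality would find planted bicliques of size $n^{1/4}$, which is believed to be impossible.

Efficient recovery is possible under stronger sampling conditions. Consider
$$\min_M\ \|M\|_*+\sum_{e\in O}\lambda_e|X_e-M_e|.\tag{5}$$

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge2$, $\gamma=1-2q>0$ and $L=U\Sigma V^\top\in\mathcal C$, with all $a_i,b_j>0$. Under Model 1, $L$ is the unique solution of (5) with probability at least $1-n^{-5}$ in either of these cases:*

*(a) $p_{ij}\ge C_0\gamma^{-2}\big[(a_i+b_j+\frac1n)\log n+n(UV^\top)_{ij}^2\big]$ and $\lambda_{ij}=c_0/\sqrt{np_{ij}}$;*

*(b) $p_{ij}\ge C_0\gamma^{-2}(a_i+b_j)(R+\log n)$ and $\lambda_{ij}=2\sqrt{a_ib_j}/(\gamma p_{ij})$.*

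**Remark 3.** Both cases require the stated lower bounds to be at most one. Since $\|UV^\top\|_F^2=r$, case (a) uses $O(\gamma^{-2}nR\log n)$ samples, but its sampling rule depends on $UV^\top$. Case (b) uses only leverage scores, and its rate has the optimal order when $R=O(\log n)$, because $\gamma^2/2\le\rho\le\gamma^2$.

Theorems 2 and 3 are proved in Appendices F and G.

## V. Proof of Theorem 1

Fix a small $\xi>0$, depending only on $\varepsilon$, and put $c=\xi^3$. Thus all $a_i,b_j\le\xi^3/\log n\le\xi^3$. Constants $C_*$ may depend on $\xi$ and $q$. For a real or complex matrix $M$, define
$$D(M)=\{e:M_e\ne L_e\},\qquad \alpha(M)=\sum_{(i,j)\in D(M)}\max\{a_i,b_j\}.$$
With $K=(1+\varepsilon)\log(N/\delta)/\rho$, condition (4) gives $p(D(M))\ge K\alpha(M)$.

### A. Sufficient Condition for Optimality

Call $M$ *bad* if $|\Gamma\cap D(M)|\le|\Omega\cap D(M)|$. On $D(M)$, the matrix $M$ contradicts every clean observation, while $L$ contradicts only corrupted ones. Elsewhere the two matrices agree. So $L$ uniquely solves (3) if no $M\in\mathcal C\setminus\{L\}$ is bad. This condition does not involve the corrupted values.

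Lemmas 1–5 are proved in Appendices A–E.

**Lemma 1.** *Let $M\in\mathcal C$.*

1. *Every set $A$ of columns satisfies $r-\operatorname{rank}M[:,A^c]\le b(A)$. The same holds for rows, with $a$ in place of $b$.*
2. *If $M\ne L$, then $\alpha(M)\ge1$.*
3. *The matrix $L$ has independent random row and column bases $I,J$, whose laws depend only on $L$, with $\mathbb P(i\in I)\le a_i$ and $\mathbb P(j\in J)\le b_j$.*

**Lemma 2.** *Let $\mathcal V\subseteq\mathbb C^{n\times n}$ be a fixed irreducible variety of dimension at most $d$ and degree at most $\Delta$. For $0<\theta<\rho$ and $y>0$,*
$$\mathbb P\{\mathcal V\text{ contains a bad }M\text{ with }p(D(M))\ge y\}\le\Delta\,\theta^{-d}\exp(-(\rho-\theta)y).$$

The *cross* of two $r$-sets $I',J'$ is $(I'\times[n])\cup([n]\times J')$. A *template* is a triple $\tau=(I',J',F)$, where $F$ is a subset of the cross. Let $\mathcal V_\tau$ be the Zariski closure of the set of complex rank-$r$ matrices that have an invertible block $I'\times J'$ and agree with $L$ on the cross outside $F$.

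**Lemma 3.** *If $\mathcal V_\tau$ is nonempty, it is irreducible, of dimension at most $|F|$ and degree at most $3^{|F|}n^{3|F\cap(I'\times J')|}$.*

### B. Construction of the Templates

We use auxiliary randomness that is independent of the sample and common to all $M$. It consists of the bases $I,J$ from Lemma 1 and two independent *pools*.

To define the row pool, put $t=\lceil\log n\rceil$ and give each row $i$ an independent Poisson clock of rate $a_i$. For $\ell\in[t]$, let $P_\ell$ be the set of rows whose clocks ring during $(6\ell-6,6\ell]$. Put $P=\bigcup_\ell P_\ell$. Define $Q_\ell$ and $Q$ for columns in the same way. Each index belongs to its pool with probability at most $12\xi^3$.

Fix $M\in\mathcal C\setminus\{L\}$, and write $D=D(M)$ and $\alpha=\alpha(M)$. The next lemma turns $J$ into a basis of $M$ at little cost.

**Lemma 4.** *Given costs $c_j\ge0$, one can choose a column basis $J'$ of $M$, as a function of $J$, such that*
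$$\mathbb E\Big[\sum_{j\in J'}c_j+\xi^{-1}|J'\setminus J|\Big]\le(1+\xi)\sum_jb_jc_j+2\xi\alpha.$$
*The same holds for rows.*

Call column $j$ *heavy* if $\sum_{i:(i,j)\in D}a_i\ge\xi$, and row $i$ heavy if $\sum_{j:(i,j)\in D}b_j\ge\xi$. Other rows and columns are *light*. There are at most $\alpha/\xi$ heavy columns and at most $\alpha/\xi$ heavy rows. A heavy column has $b_j>0$, since otherwise it vanishes in both $L$ and $M$. The same holds for rows.

Call $e=(i,j)\in D$ *balanced* if its row and column are heavy and $\xi\le a_i/b_j\le1/\xi$. Put $u_e=1/2$ for balanced entries and $u_e=1$ otherwise. In every case,
$$u_e\big(b_j\mathbf 1_{\{i\text{ heavy}\}}+a_i\mathbf 1_{\{j\text{ heavy}\}}\big)\le(1+\xi)\max\{a_i,b_j\}.\tag{6}$$
Let $\alpha_1$ and $\alpha_2$ be the sums over $D$ of the two terms on the left. Then $\alpha_1+\alpha_2\le(1+\xi)\alpha$.

Choose $J'$ by Lemma 4 with the costs
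$$c_j=\sum_{i:(i,j)\in D}\big(u_{ij}\mathbf 1_{\{i\text{ heavy}\}}+\xi\big)+\frac{\xi^2}{b_j}\mathbf 1_{\{j\text{ heavy}\}}.$$
Then, conditionally on $J$, choose a row basis $I'$ with the costs
$$c_i'=\sum_{j:(i,j)\in D}\big(u_{ij}\mathbf 1_{\{j\text{ heavy}\}}+\xi+\xi^{-1}\mathbf 1_{\{j\in J'\}}\big)+\frac{\xi^2}{a_i}\mathbf 1_{\{i\text{ heavy}\}}.$$
Let $F$ be the part of $D$ in the cross of $I',J'$, and put $\tau(M)=(I',J',F)$. The block $M[I',J']$ is invertible, so $M\in\mathcal V_{\tau(M)}$.

The total cost is $\Phi=\Phi_1+\Phi_2+\Phi_3$, where
$$\Phi_1=\sum_{j\in J'}c_j+\frac{|J'\setminus J|}\xi,\qquad
\Phi_2=\sum_{i\in I'}c_i'+\frac{|I'\setminus I|}\xi,$$
$$\Phi_3=\frac{|D\cap(P\times J')|+|D\cap(I'\times Q)|}\xi.$$

Since $\sum_jb_jc_j\le\alpha_1+2\xi\alpha$, Lemma 4 gives $\mathbb E\Phi_1\le\alpha_1+C\xi\alpha$. Next, $|D\cap([n]\times J')|\le\Phi_1/\xi$ and $a_i\le\xi^3$, so
$$\sum_ia_ic'_i\le\alpha_2+2\xi\alpha+\xi\Phi_1.$$
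Hence $\mathbb E\Phi_2\le\alpha_2+C\xi\alpha$. Finally, the pools are independent of $I',J'$, so
$$\mathbb E\Phi_3\le\xi^{-1}\cdot12\xi^3\cdot\xi^{-1}\,\mathbb E(\Phi_1+\Phi_2).$$
Altogether,
$$\mathbb E\Phi\le(1+C\xi)\alpha.\tag{7}$$

The costs $c_i'$ charge almost nothing for most errors in light columns. This is affordable because the pools let us decode those errors. Call the pools *good for $M$* if the following conditions hold, together with their versions for $Q$ with rows and columns exchanged.

- **(G1)** The rows of $M$ in any union of at least $t/2$ of the sets $P_\ell$ have rank $r$.
- **(G2)** For each light column $j$, at most $t/4$ of the sets $P_\ell\times\{j\}$ meet $D$.

**Lemma 5.** *(a) For each $M\in\mathcal C$, the pools are good with probability at least $1-4/n$.*

*(b) Fix the pools, $r$-sets $I',J'$, and integers $k,s\ge0$. Let $M$ range over the matrices in $\mathcal C$ for which the pools are good, $J'$ is a column basis, and*
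$$|D\cap((P\cup I')\times J')|\le k,\qquad \#\{\text{heavy columns}\}+|D\cap(I'\times[n])|\le s.$$
*Then the set $\{(i,j)\in D: i\in I',\ j\text{ light}\}$ takes at most $n^{Ck}2^s$ values. The same holds with rows and columns exchanged.*

### C. Validity of the Union Bound

For $h=(1+\xi)^v$ with $v=0,1,\dots$, say that $M\in\mathcal C$ has *level $h$* if $h\le\alpha(M)<(1+\xi)h$. Every $M\ne L$ has a level, by Lemma 1.

Apply Markov's inequality to (7) and use Lemma 5(a). For an absolute constant $C_1$ and each $M$ of level $h$, with probability at least $\xi/2$,
$$\text{the pools are good for }M\quad\text{and}\quad\Phi\le(1+C_1\xi)h\le2h.\tag{8}$$
Given the auxiliary randomness, let $\mathcal T_h$ consist of the templates $\tau(M)$ of all matrices of level $h$ that satisfy (8). This family does not depend on the sample. By the definition of $\Phi$, its members satisfy
$$|F|\le2h/\xi,\qquad |F\cap(I'\times J')|\le2\xi h.\tag{9}$$

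We claim that
$$|\mathcal T_h|\le C_*^h\,N^{(1+C\xi)h}.\tag{10}$$
To prove this, we specify a template in four steps.

*1) The bases.* The sets $I',J'$ arise from $I,J$ by at most $2\xi h$ exchanges. This leaves at most $n^{C\xi h}$ choices.

*2) The heavy members of $I'$ and $J'$.* Each contributes at least $\xi^2/\xi^3$ to $\Phi$, so there are at most $2\xi h$ of them. Again there are at most $n^{C\xi h}$ choices.

*3) Entries of $D$ in $I'\times\{\text{light columns}\}$ and $\{\text{light rows}\}\times J'$.* Lemma 5(b) applies with $k=\lfloor2\xi h\rfloor$ and $s=\lfloor4h/\xi\rfloor$. It leaves at most $C_*^hn^{C\xi h}$ choices.

*4) The remaining entries of $F$.* Each contributes at least $u_e$ to $\Phi$. So if $k_1$ of them are unbalanced and $k_2$ are balanced, then $k_1+k_2/2\le(1+C_1\xi)h$.

The unbalanced entries lie in the cross, which has at most $2N$ positions. The balanced entries lie in
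$$G=\{(i,j):j\in J'\text{ heavy},\ a_i\ge\xi b_j\}\cup\{(i,j):i\in I'\text{ heavy},\ b_j\ge\xi a_i\}.$$
This set is determined by steps 1 and 2, and
$$|G|\le\frac R\xi\Big(\sum_{j\in J'\text{ heavy}}\frac1{b_j}+\sum_{i\in I'\text{ heavy}}\frac1{a_i}\Big)\le\frac{2h\sqrt N}{\xi^3}.$$
Weight each choice by $N^{-k_1-k_2/2}$ and sum over all pairs of subsets. This bounds the number of choices by
$$N^{(1+C_1\xi)h}(1+N^{-1})^{2N}(1+N^{-1/2})^{|G|}\le C_*^hN^{(1+C_1\xi)h}.$$
Multiplying the four bounds and using $n\le N$ proves (10).

Now let $\mathcal E_h$ be the event that some matrix of level $h$ is bad. For a sample in $\mathcal E_h$, fix one such matrix. With auxiliary probability at least $\xi/2$, it lies in $\mathcal V_\tau$ for some $\tau\in\mathcal T_h$. By Fubini's theorem,
$$\frac\xi2\,\mathbb P(\mathcal E_h)\le\mathbb E_{\rm aux}\sum_{\tau\in\mathcal T_h}\mathbb P\{\mathcal V_\tau\text{ contains a bad }M\text{ with }p(D(M))\ge Kh\}.$$
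Apply Lemma 2 with $\theta=\xi\rho$, using Lemma 3, (9) and (10). We obtain
$$\mathbb P(\mathcal E_h)\le C_*^h\,N^{(1+C\xi)h}\,(\delta/N)^{(1-\xi)(1+\varepsilon)h}.$$
Choose $\xi$ small in terms of $\varepsilon$, and then $n_0$ large. The last bound is then at most $(\delta n^{-\varepsilon/2})^h$. Since $(1+\xi)^v\ge1+v\xi$,
$$\sum_h\mathbb P(\mathcal E_h)\le\frac{\delta n^{-\varepsilon/2}}{1-n^{-\xi\varepsilon/2}}\le\delta n^{-\varepsilon/3}.$$
This proves Theorem 1. ∎

## VI. Conclusion

Leverage scores alone determine a sampling rate that corrects any constant fraction of random corruptions below one half. In the sparse regime, the optimal worst-case oversampling factor is $\log(nr)/(\sqrt{1-q}-\sqrt q)^2$, and joint incoherence plays no role in it. It remains open to determine the largest class of matrices on which this constant can be attained in polynomial time.

## Appendix A. Proof of Lemma 1

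1) The vectors in the row space of $M$ that are supported on $A$ form a subspace of dimension $r-\operatorname{rank}M[:,A^c]$. Its orthogonal projector is dominated by the projector onto the row space. Summing the diagonal entries over $A$ gives the claim.

2) Suppose that $Mx\ne0$ for some $x\in\ker L$. Then $Mx=(M-L)x$ is a nonzero vector in the column space of $M$, supported on rows that meet $D(M)$. By part 1, these rows have $a$-weight at least one.

Otherwise every row of $M-L$ lies in the row space of $L$. By part 1, the support of a nonzero row then has $b$-weight at least one.

3) Write $L=U\Sigma V^\top$ and choose $J$ with probability $\det(V[J,:])^2$. By the Cauchy–Binet formula these numbers sum to one, and
$$\mathbb P(j\notin J)=\det\big(\mathrm{Id}-V[j,:]^\top V[j,:]\big)=1-\|V[j,:]\|^2.$$
Choose $I$ independently, using $U$. ∎

## Appendix B. Proof of Lemma 2

We use Bézout's inequality [19]: if a hypersurface of degree $g$ does not contain an irreducible variety $Z$, the components of their intersection have smaller dimension than $Z$, and their degrees sum to at most $g\deg Z$.

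For a fixed set $A$ of entries,
$$\mathbb P\{|\Gamma\cap A|\le|\Omega\cap A|\}\le\prod_{e\in A}(1-\rho p_e).\tag{11}$$
For $q>0$ this is Markov's inequality applied to $z^{|\Gamma\cap A|-|\Omega\cap A|}$, with $z=\sqrt{q/(1-q)}$. For $q=0$ it is immediate.

For a variety $Z$, put $D(Z)=\bigcup_{M\in Z}D(M)$. Fix an order on the entries. Every set $A$ of entries defines a tree $T(A)$ with root $\mathcal V$, as follows. A node $Z$ is *terminal* if $D(Z)\cap A=\emptyset$. Otherwise let $e$ be the first element of $D(Z)\cap A$. The children of $Z$ are the irreducible components, if any, of $Z\cap\{M:M_e=L_e\}$.

The tree has depth at most $d$ and, by Bézout's inequality, at most $\Delta$ terminal nodes. Only finitely many varieties occur in these trees. For each such $Z$, let $\mathcal A_Z$ be the event that $Z$ is a terminal node of $T(\Gamma\setminus D(Z))$. This event depends only on entries outside $D(Z)$.

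Suppose that $M\in\mathcal V$ is bad. In $T(\Gamma\setminus D(M))$, every cutting hyperplane contains $M$. Hence some terminal node $Z$ contains $M$. For this node, $D(M)\subseteq D(Z)$ and $\Gamma\cap D(Z)=\Gamma\cap D(M)$. It follows that $\mathcal A_Z$ holds and that $|\Gamma\cap D(Z)|\le|\Omega\cap D(Z)|$. By independence and (11), the probability in the lemma is at most
$$\sum_{Z:\,p(D(Z))\ge y}\mathbb P(\mathcal A_Z)\prod_{e\in D(Z)}(1-\rho p_e).\tag{12}$$

Now form $\Gamma'$ by keeping each element of $\Gamma$ independently with probability $\theta$. On $\mathcal A_Z$, fix a path to $Z$ in $T(\Gamma\setminus D(Z))$. It uses at most $d$ entries, all outside $D(Z)$. If these entries are kept and $\Gamma'\cap D(Z)=\emptyset$, the same path occurs in $T(\Gamma')$ and ends at the terminal node $Z$. Taking the expected number of terminal nodes of $T(\Gamma')$ gives
$$\sum_Z\mathbb P(\mathcal A_Z)\,\theta^d\prod_{e\in D(Z)}(1-\theta p_e)\le\Delta.$$
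Combine this with (12) and the inequality $1-\rho p_e\le(1-\theta p_e)\exp(-(\rho-\theta)p_e)$. ∎

## Appendix C. Proof of Lemma 3

If $Z$ is irreducible and $\varphi$ is a polynomial map of degree at most $g\ge1$, then $\deg\overline{\varphi(Z)}\le g^{\dim Z}\deg Z$. This follows by pulling back a generic linear section and applying Bézout's inequality.

Put $\beta=|F\cap(I'\times J')|$. The block $W=M[I',J']$ has $\beta$ free entries. Let $Z$ be the closure of the set of pairs $(W,W^{-1})$. If $\beta=0$, then $Z$ is a point.

Otherwise consider the irreducible hypersurface $\{z\det W=1\}$ in $\mathbb C^{\beta+1}$, which has degree at most $r+1$. The variety $Z$ is the closure of its image under $(W,z)\mapsto(W,z\operatorname{adj}W)$. Hence $\deg Z\le(r+1)r^\beta\le n^{3\beta}$.

Finally, $M=M[:,J']\,W^{-1}M[I',:]$. So $\mathcal V_\tau$ is the closure of the image of $Z\times\mathbb C^{|F|-\beta}$ under a map of degree at most three. ∎

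## Appendix D. Proof of Lemma 4

Put $\kappa=r-\operatorname{rank}M[:,J]$. The block $L[I,J]$ is invertible, and changing one entry lowers the rank by at most one. Therefore $\kappa\le|D\cap(I\times J)|$ and
$$\mathbb E\kappa\le\sum_{(i,j)\in D}a_ib_j\le\xi^3\alpha.$$

Give column $j$ the price $c_j+\xi^{-1}\mathbf 1_{\{j\notin J\}}$. Build a basis $J'$ of $M$ greedily in order of price. Its total price is $\int_0^\infty g(x)\,dx$, where $r-g(x)$ is the rank of the columns with price at most $x$.

Let $A_x=\{j:c_j>x\}$. The columns in $J\setminus A_x$ have price at most $x$, and so do the columns outside $A_{x-1/\xi}$. Using Lemma 1 for the second set, we get
$$g(x)\le\kappa+|J\cap A_x|,\qquad g(x)\le b(A_{x-1/\xi}).$$
Use the first bound up to $x_0=\xi^{-2}+\xi^{-1}$ and the second beyond $x_0$. With $B=\sum_jb_jc_j=\int_0^\infty b(A_x)\,dx$, the expected price is at most
$$x_0\,\mathbb E\kappa+B+\int_{\xi^{-2}}^{x_0}b(A_x)\,dx\le2\xi\alpha+B+\xi B.$$
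The last step uses $b(A_x)\le B/x$. ∎

## Appendix E. Proof of Lemma 5

(a) Run the row clocks, and let $r-g(x)$ be the rank of the rows of $M$ collected by time $x$. By Lemma 1, the rows outside their span have $a$-weight at least $g(x)$. So $g$ decreases by one at rate at least $g$, and $\mathbb Eg(x)\le r\exp(-x)$.

A union of at least $t/2$ sets $P_\ell$ corresponds to running the clocks for time at least $3t$. Thus (G1) fails with probability at most $2^tr\exp(-3t)\le1/n$.

For a light column $j$, the sets $P_\ell\times\{j\}$ meet $D$ independently, each with probability at most $6\xi$. Thus (G2) fails with probability at most $n2^t(6\xi)^{t/4}\le1/n$, for small $\xi$. The column pool is treated in the same way.

(b) Put $B=M[P\cup I',J']$. It differs from the corresponding block of $L$ in at most $k$ positions, and there are at most $(n^2+1)^k$ choices for these positions. Fix them and regard their values as real variables.

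For $A\subseteq[t]$, write $P_A=\bigcup_{\ell\in A}P_\ell$. For each column $j$ we make a prediction using only $B$ and $L$. Call $A$ *consistent* if $|A|\ge3t/4$, the matrix $B[P_A,:]$ has rank $r$, and the system
$$B[P_A,:]\,y=L[P_A,j]$$
has a solution. If a consistent set exists, take the first one and predict $\{i\in I':B[i,:]\,y\ne L_{ij}\}$. Otherwise predict the empty set.

The prediction is correct for light columns. To see this, write $M[:,j]=M[:,J']\,y^*$. By (G1) and (G2), the set $A^*$ of indices $\ell$ for which $P_\ell\times\{j\}$ misses $D$ is consistent, with solution $y^*$. Any consistent set shares at least $t/2$ indices with $A^*$. Its solution therefore equals $y^*$, by (G1). So the predicted set is $\{i\in I':(i,j)\in D\}$.

We next count the possible lists of predictions. They are determined by the ranks of $B[P_A,:]$ and of the augmented matrices $(B\mid L[P\cup I',j])$ restricted to the rows $P_A$ or $P_A\cup\{i\}$. There are at most $n^C$ such matrices, since $2^t\le2n$.

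The rank of a real matrix $Y$ is determined by which coefficients of the characteristic polynomial of $Y^\top Y$ vanish. So the list depends only on the zero pattern of at most $n^C$ polynomials of degree at most $4n$ in at most $k$ variables. By [20], $m$ polynomials of degree at most $g$ in $k$ variables have at most $\binom{mg+k}k\le(mg+1)^k$ zero patterns. Hence there are at most $n^{Ck}$ lists in total.

For each $M$ under consideration, at most $s$ columns have a nonempty prediction. The required set is obtained by discarding those that are heavy, which can be done in at most $2^s$ ways. ∎

## Appendix F. Proof of Theorem 2

We use a block construction in the manner of [3]. Choose $U_0\in\mathbb R^{n\times r}$ with orthonormal columns and all squared row norms equal to $r/n$. Such a matrix exists by the Schur–Horn theorem. For $Z\in\{0,1\}^{n\times r}$, set
$$L_{ij}=(U_0)_{ik}+\zeta Z_{ik}\qquad(j\in B_k),$$
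and let the other columns be zero. For sufficiently small $\zeta>0$, all these matrices belong to $\mathcal C$. Indeed, $\nu_jr/n=1/|B_k|$ on $B_k$, and $\mu_ir/n\to r/n$ as $\zeta\to0$.

Draw $Z$ uniformly. A corrupted entry in row $i$ and block $B_k$ displays $(U_0)_{ik}+\zeta(1-Z_{ik})$. Other corrupted entries display $1$. Recovering $L$ now amounts to solving $nr$ independent binary testing problems.

An estimator may discard samples, so we may assume that $p_{ij}$ equals its upper bound on each block. Consider a block of size $m$ with rate $p$. Then $p\to0$ and $mp=(1-\varepsilon)\log(nr)/\rho$.

Put $l=\lfloor mp\sqrt{q(1-q)}\rfloor$. By Stirling's formula, a given row has exactly $l$ clean and $l$ corrupted observations in this block with probability
$$\frac{m!}{l!^2(m-2l)!}\big(p^2q(1-q)\big)^l(1-p)^{m-2l}=\exp\big(-(\rho+o(1))mp\big)=(nr)^{-1+\varepsilon+o(1)}.$$
On this event the posterior law of the corresponding bit is uniform. The Bayes probability of recovering all bits is therefore at most
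$$\big(1-\tfrac12(nr)^{-1+\varepsilon+o(1)}\big)^{nr}=o(1).$$
For some fixed $Z$, the success probability is no larger than this average. ∎

## Appendix G. Proof of Theorem 3

Put $A=UU^\top$, $B=VV^\top$ and $\mathcal P_T(H)=AH+HB-AHB$. Let $\mathcal P_{T^\perp}$ be the complementary projection. Set $w_e=p_e\lambda_e$ and define the norm
$$\|H\|_\diamond=\|\mathcal P_{T^\perp}H\|_*+\gamma\sum_ew_e|H_e|.$$
In both cases $|(UV^\top)_e|\le\gamma w_e/2$, provided $c_0\sqrt{C_0}\ge2$.

**Reduction to a Rademacher process.** Let $s_e$ equal $1$ on $\Gamma$, $-1$ on $\Omega$ and $0$ elsewhere, so that $\mathbb Es_e=\gamma p_e$. Moving from $L$ to $L+H$ increases the objective of (5) by at least
$$\langle UV^\top,H\rangle+\|\mathcal P_{T^\perp}H\|_*+\sum_es_e\lambda_e|H_e|\ \ge\ (\tfrac12-Y)\|H\|_\diamond,$$
where
$$Y=\sup_{\|H\|_\diamond\le1}\Big|\sum_e(s_e-\mathbb Es_e)\lambda_e|H_e|\Big|.$$
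Let $m=\lceil5\log n\rceil$. By Markov's inequality, it suffices to show $\|Y\|_{L^m}\le1/12$.

Let $\Xi_e=\sigma_e\lambda_e\mathbf 1_{\{e\in O\}}$, with independent uniform signs $\sigma_e$. Symmetrization costs a factor of two. The contraction principle [21, Thm. 4.12] replaces $|H_e|$ by $H_e$ at the cost of another factor of two. Since $\langle\Xi,H\rangle=\langle\Xi,\mathcal P_{T^\perp}H\rangle+\langle\mathcal P_T\Xi,H\rangle$, we obtain
$$\|Y\|_{L^m}\le4\big\|\,\|\Xi\|\,\big\|_{L^m}+4\Big\|\max_e\frac{|(\mathcal P_T\Xi)_e|}{\gamma w_e}\Big\|_{L^m}.\tag{13}$$
Put $K=C_0\gamma^{-2}\log n$ in case (a), and $K=C_0\gamma^{-2}(R+\log n)$ in case (b).

**The spectral term.** Let $v^2$ be the largest row or column sum of $p_e\lambda_e^2$, and let $\lambda_*=\max_e\lambda_e$. By [22, Cor. 3.12], applied to the symmetric dilation of $\Xi$,
$$\mathbb P(\|\Xi\|>Cv+x)\le2n\exp\big(-x^2/(C\lambda_*^2)\big).$$
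So the first term of (13) is at most $C(v+\lambda_*\sqrt{\log n})$.

In case (a), $v=c_0$ and $\lambda_*\le c_0/\sqrt K$. In case (b), for $f=(k,l)$,
$$\lambda_f\le\frac2{\gamma K}\frac{\sqrt{a_kb_l}}{a_k+b_l},\qquad p_f\lambda_f^2\le\frac{4\min\{a_k,b_l\}}{\gamma^2K}.\tag{14}$$
Hence $v^2\le4/C_0$ and $\lambda_*\le1/(\gamma K)$. In both cases the first term of (13) is at most $C(c_0+C_0^{-1/2})$.

**The entrywise term.** Let $\Pi_{ef}$ be the matrix of $\mathcal P_T$ in the standard basis. We claim that
$$|\Pi_{ef}|\lambda_f\le\frac{3w_e}K,\qquad\sum_f\Pi_{ef}^2\,p_f\lambda_f^2\le\frac{9w_e^2}K.\tag{15}$$
In case (a), this follows from $p_f\ge K\Pi_{ff}$, $|\Pi_{ef}|\le\sqrt{\Pi_{ee}\Pi_{ff}}$ and $\sum_f\Pi_{ef}^2=\Pi_{ee}$.

In case (b), for $e=(i,j)$ and $f=(k,l)$,
$$|\Pi_{ef}|\le|A_{ik}|\mathbf 1_{\{j=l\}}+|B_{jl}|\mathbf 1_{\{i=k\}}+|A_{ik}B_{jl}|.$$
We have $|A_{ik}|\le\sqrt{a_ia_k}$ and $\sum_kA_{ik}^2\le a_i$, and likewise for $B$. By (14), each of the three terms times $\lambda_f$ is at most $w_e/K$. The square of each term, summed against $p_f\lambda_f^2$, is at most $w_e^2/K$. This proves (15).

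By (15), Bernstein's inequality and a union bound over the $n^2$ entries, the second term of (13) is at most
$$\frac C\gamma\Big(\sqrt{\frac{\log n}K}+\frac{\log n}K\Big)\le\frac C{\sqrt{C_0}}.$$
Choosing $c_0$ small and then $C_0$ large gives $\|Y\|_{L^m}\le1/12$. ∎
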